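# The limits of minimum contrast estimation under Hellinger misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgé (2003) builds robust estimators, called T-estimators, from families of tests. For Gaussian sequences these tests derive from a single contrast function. We show that, for i.i.d. observations and Hellinger loss, no contrast can play this role in general.

For each large $n$ we construct a finite model on which the T-estimator tolerates a misspecification of constant size. Yet every estimator that minimizes a real-valued additive contrast over this model, with any deterministic penalty and a fixed order for ties, has a risk bounded away from zero at some distribution within squared Hellinger distance $C(\log n)/n$ of the model. The contrast may be designed for the model and for $n$. For $N$ distributions separated by a fixed small constant and $n\ge C\log N$, the best squared radius that such estimators can guarantee lies between $c/\log N$ and $C\log\log N/\log N$.

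We also consider the pairwise tests induced by a contrast defined on all distributions on $k\ge3$ points. For pairs at distance at least $\eta\le 1/20$, the square of their best robustness constant has exact order $\log k+\log(1/\eta)/\log\log(1/\eta)$. A density power divergence attains it.

*Key words and phrases.* Minimum contrast, robust tests, T-estimators, Hellinger distance, breakdown.

## 1 Introduction

### 1.1 Why one would like to have a contrast

Section 2.1.3 of Birgé (2003), hereafter [B], exhibits a distribution within squared Hellinger distance $2/n$ of a model, at which the maximum likelihood estimator has a risk larger than $0.45$. The remedy proposed there is to run a robust test for each pair of points of the model. The outcomes need not be transitive, and the T-estimator is a way of reconciling them.

A simpler remedy would be to replace minus the log-likelihood by a better contrast. Each point would receive one score, and the smallest score would win. Theorems 3 and 6 of [B] show that this works as soon as the comparisons of scores are robust tests. They are applied to Gaussian sequences, with the least squares contrast, but not to i.i.d. samples. Since a contrast can be truncated, smoothed and adapted to the model, the failure of the likelihood does not tell us whether such an improvement of [B] is possible.

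### 1.2 Two answers

Our first answer is that, on a suitable model, the example of [B] can be reproduced *for every contrast*, with $2/n$ replaced by $C(\log n)/n$. This is nearly the worst possible behaviour, because a misspecification of squared size $o(1/n)$ has a negligible effect on the law of the sample.

Our second answer concerns contrasts that are chosen before the model, as the classical ones are. We find the exact order of their best robustness constant on a finite sample space. This constant is already unbounded on a space with three points.

### 1.3 Relation to earlier work

Robust tests go back to Huber (1965), Le Cam (1975) and Birgé (1984). Later methods for Hellinger loss, such as those of Baraud, Birgé and Sart (2017) and Compton and Li (2026), are not in general minimizers of an additive contrast either.

Failures of particular criteria are collected in Le Cam (1990) and Devroye and Lugosi (2001). The closest negative results concern high-dimensional location and scatter. Maronna (1976) showed that affine equivariant M-estimators have a small breakdown point, and Lai, Rao and Vempala (2016) that the geometric median loses the square root of the dimension. Our lower bounds require no equivariance, convexity or smoothness of the contrast.

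We borrow several ideas. The decision regions of a contrast form a power diagram (Lambert and Shoham, 2009), and Lemma 1 is an averaged form of cyclical monotonicity (Rockafellar, 1966). The tangential steps of Section 3.2 come from the games of Spencer (1977) and Kohn and Serfaty (2006). Section 3.3 uses the codes of Reed and Solomon (1960). Lemma 5 is in the spirit of Kovalev (2007). The contrast (2.3) is due to Basu, Harris, Hjort and Jones (1998). Theorem 2, included for comparison, follows classical lines (Barron and Cover, 1991; Yang and Barron, 1999).

### 1.4 Plan of the paper

Section 2 states the results. Section 3 constructs the model that defeats every contrast. Section 4 treats the multinomial case. Two auxiliary proofs are in the Appendix.

## 2 The framework and the main results

### 2.1 Minimum contrast estimators

We observe i.i.d. variables $X_1,\dots,X_n$ with distribution $s$ on $\mathcal X$ and write $s(f)=\int f\,ds$. The Hellinger and variation distances are given by
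$$h^2(s,t)=\frac12\int\big(\sqrt{ds}-\sqrt{dt}\big)^2,\qquad v(s,t)=\frac12\int|ds-dt|,$$
and satisfy $h^2\le v\le\sqrt2\,h$. The letters $c,C$ denote positive universal constants that may change from line to line.

**Definition 1** *A contrast on a set $S$ of distributions is a family $(\gamma_t)_{t\in S}$ of real-valued measurable functions on $\mathcal X$. We set $\gamma_n(t)=n^{-1}\sum_i\gamma_t(X_i)$. For finite $S$, a minimum contrast estimator on $S$ is the minimizer of $\gamma_n$ over $S$, ties being broken according to a fixed ordering of $S$.*

The contrast may depend on $S$ and $n$. Deterministic penalties are covered, since a constant can be added to each $\gamma_t$.

### 2.2 Contrasts designed for a given model

**Theorem 1** *For every large enough $N$, there is a set $S$ of at most $N$ positive distributions on a finite space, with mutual Hellinger distances at least $1/50$, that has the following property. For every $n\ge5$ and every minimum contrast estimator $\hat s$ on $S$, there are $t\in S$ and a distribution $s$ such that*
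$$h^2(s,t)\le C\left[\frac{\log\log N}{\log N}+\frac1n\right]\qquad\text{and}\qquad \mathbb P_s[\hat s\ne t]\ge\frac12 .$$

**Corollary 1** *For every large enough $n$, there is a finite model $S$ such that:*

*i) a T-estimator $\tilde s$ on $S$ satisfies $\mathbb E_s[h^2(s,\tilde s)]\le h^2(s,S)+e^{-cn}$ whenever $h(s,S)\le1/200$;*

*ii) for every minimum contrast estimator $\hat s$ on $S$, there is $s$ with*
$$h^2(s,S)\le C\,\frac{\log n}{n}\qquad\text{and}\qquad\mathbb E_s[h^2(s,\hat s)]\ge10^{-4}.$$

A smoothed likelihood shows that Theorem 1 is nearly optimal.

**Theorem 2** *Let $S$ consist of $N\ge2$ distributions with mutual Hellinger distances at least $\delta>0$. There is a minimum contrast estimator on $S$ such that $\mathbb P_s[\hat s\ne t]\le1/4$ whenever $t\in S$, $n\ge4\delta^{-2}\log(8N)$ and $h^2(s,t)\le c(\delta)/\log N$. Here $c(\delta)>0$ depends only on $\delta$.*

Three comments are in order.

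i) Theorem 1 holds for all $n\ge5$, so more observations do not repair the failure.

ii) A factor $\log\log N$ separates the two theorems. We do not know which bound, if either, is exact.

iii) The lower bound concerns estimators with one score per point of the model. Some restriction of this kind is necessary. On a finite space, any estimator $\tilde s$ that depends only on the empirical distribution $p$ minimizes a contrast over a list with repetitions: for each possible $p$, list $\tilde s(p)$ with the score $x\mapsto\|p\|_2^2-2p(x)$.

### 2.3 Contrasts defined on all multinomial distributions

Let $\Delta_k$ be the set of distributions on $k$ points. A contrast intended for all submodels of $\Delta_k$ should at least work on those with two elements.

**Definition 2** *For $\kappa\ge1$, a contrast on $\Delta_k$ is $(\kappa,\eta)$-robust if $s(\gamma_t)<s(\gamma_u)$ whenever*
$$h(t,u)\ge\eta\qquad\text{and}\qquad h(s,t)\le h(t,u)/\kappa.\tag{2.1}$$

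**Theorem 3** *Let $k\ge3$, $0<\eta\le1/20$ and*
$$Q=\log k+\frac{\log(1/\eta)}{\log\log(1/\eta)}.\tag{2.2}$$

*i) Every $(\kappa,\eta)$-robust contrast on $\Delta_k$ has $\kappa^2\ge cQ$.*

*ii) The contrast*
$$\gamma_t(x)=-\frac{t(x)^\alpha}{\alpha}+\frac1{1+\alpha}\sum_{x'}t(x')^{1+\alpha},\qquad\alpha=\frac1{4Q},\tag{2.3}$$
*is $(\kappa,\eta)$-robust with $\kappa^2=300Q$. Moreover, under (2.1),*
$$\mathbb P_s[\gamma_n(u)\le\gamma_n(t)]\le\exp\left[-nh^2(t,u)/(3\kappa^2)\right].$$

The tests of Proposition 5 in [B] work with $\kappa=4$ for all $k$ and $\eta$. By comparison, apply part i) with $\eta=n^{-1/4}$, followed by Lemma 2 below. For large $n$ and any contrast on $\Delta_3$, we get $s,t,u$ with
$$h(t,u)\ge n^{-1/4},\qquad h^2(s,t)\le C\,\frac{\log\log n}{\log n}\,h^2(t,u),\qquad\mathbb P_s[\gamma_n(u)\le\gamma_n(t)]\ge\frac12 .$$
Thus the error bound required in Theorem 3 of [B] cannot hold throughout $\Delta_3$ with fixed $\kappa$ and an exponent proportional to $nh^2(t,u)$.

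### 2.4 Two tools

**Lemma 1** *Let $t_0,\dots,t_{T+1}$ and $y_0,\dots,y_T$ be random distributions on a finite space, each taking finitely many values. Assume that $t_{T+1}$ has the same law as $t_0$ and that*
$$\mathbb E[y_j\mid t_j]=t_j,\qquad\mathbb E[y_j\mid t_{j+1}]=t_{j+1}\qquad\text{for }0\le j\le T.\tag{2.4}$$
*Then, for every contrast, there is $j$ such that $y_j(\gamma_{t_{j+1}})\le y_j(\gamma_{t_j})$ with positive probability.*

*Proof:* By (2.4),
$$\mathbb E[y_j(\gamma_{t_{j+1}}-\gamma_{t_j})]=\mathbb E[t_{j+1}(\gamma_{t_{j+1}})]-\mathbb E[t_j(\gamma_{t_j})].$$
These quantities add up to zero, so they cannot all be positive. □

The next lemma, proved in the Appendix, passes from expectations to samples without any bound on the contrast.

**Lemma 2** *Let $\mathcal X$ be finite, $n\ge5$, and let the distribution $y$ and the function $f$ satisfy $y(f)\le0$. There is $s$ with $h(s,y)\le4/\sqrt n$ and $\mathbb P_s[\sum_if(X_i)\le0]\ge1/2$.*

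## 3 A model that defeats every contrast

### 3.1 A first attempt

Let $L\ge2$, and take $L$ disjoint copies of $\{0,1\}^{L-1}$. Draw independently a uniform word in each copy and a uniform phase $j\in\{0,\dots,L-1\}$. Give copy $i$ the *age* $a=(i+j)\bmod L$. On this copy, spread the mass $1/L$ uniformly over the $2^a$ words that agree with the chosen word outside the first $a$ bits. This defines $t_0$.

To obtain $y_0$, modify only the copy of age $L-1$, on which $t_0$ is uniform, by moving its mass to a fresh uniform word. To obtain $t_1$ from $y_0$, increase the age of each other copy by one.

Then $t_0$ and $t_1$ have the same law. Averaging over the fresh word gives $\mathbb E[y_0\mid t_0]=t_0$. Averaging over the bits that have just been forgotten gives $\mathbb E[y_0\mid t_1]=t_1$. Moreover,
$$h^2(y_0,t_0)\le1/L,\qquad h^2(t_0,t_1)\ge1-2^{-1/2}>1/4 .$$
Lemma 1 with $T=0$ therefore gives the following.

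**Proposition 1** *If $L\ge2$, $k\ge L2^{L-1}$ and $\eta\le1/2$, every $(\kappa,\eta)$-robust contrast on $\Delta_k$ has $\kappa^2>L/4$.*

This model does not prove Theorem 1, for two reasons. Its points store $L$ words, so its log-cardinality is of order $L^2$. It also contains points very close to each other, so a wrong choice need not be a costly one.

We address both difficulties by running two processes side by side. The first concentrates a constant mass on a random word, by small Hellinger steps, while storing only two words. The second spreads out the mass concentrated during the previous round. The way it does so records the state of the first process, which keeps distinct states far apart.

For the rest of this section, fix an integer $r\ge14$ and set
$$q=2^r,\qquad B=q/32,\qquad\varepsilon=12/B\le1/32,\qquad T=B(r+1).$$
Let $\mathbb F$ be the field with $q$ elements. A *letter* is a triple $(\alpha,\beta,\zeta)$, where $\alpha,\beta\in\mathbb F$ and $\zeta$ is a sequence of $r$ pairs of bits. Let $\mathcal Y$ be the set of words of $B$ letters, so that $|\mathcal Y|=q^{4B}$. We write $U_E$ for the uniform distribution on $E\subset\mathcal Y$, and $U=U_{\mathcal Y}$.

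The $T$ steps are grouped into $B$ blocks. Each block consists of one *opening step* followed by $r$ *coin steps*.

### 3.2 Concentrating the mass

The first process has the form
$$\mu=m_1\delta_{\xi_1}+m_2\delta_{\xi_2}+(1-m_1-m_2)U.$$
It starts from $\mu_0=U$, with $m_1=m_2=0$ and no atoms yet drawn. As soon as $m_1\vee m_2\ge1/8$, it is *stopped*: its masses and atoms no longer change. Until then it obeys the following rules, in which
$$\Phi(m)=rm+(m+\varepsilon)\log(1+m/\varepsilon).$$

*Opening step.* For each $a$ with $m_a<\varepsilon$, replace $\xi_a$ by a fresh uniform word and $m_a$ by $2\varepsilon$.

*Coin step.* Toss a fair coin $e\in\{-1,1\}$. Let $m_a$ be the smaller mass, with $a=1$ in case of a tie, and let $m_{a'}$ be the other. If $m_a<\varepsilon$, do nothing. Otherwise the step is *active*, and the new masses are
$$m_a+e\sqrt{\varepsilon m_a}\qquad\text{and}\qquad m_{a'}-e\sqrt{\varepsilon m_a}\,\frac{\Phi'(m_a)}{\Phi'(m_{a'})}.\tag{3.1}$$

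Coins are tossed at all coin steps, even after stopping. Since $\Phi'$ is positive and increasing, both changes in (3.1) have size at most $\sqrt{\varepsilon m_a}\le m_a$. The masses therefore stay in $[0,1/4]$. They are functions of the coins alone. Given the coins, all the words drawn are independent and uniform.

**Lemma 3** *Whatever the coins, the process is stopped by time $T$.*

*Proof:* Let $\Psi=\Phi(m_1)+\Phi(m_2)$, which starts at $0$. A replacement increases $\Psi$ by at least $r\varepsilon$. In an active step the first-order terms cancel. Since $\Phi''(m)=1/(m+\varepsilon)$, the increase is then at least
$$\frac{\varepsilon m_a}{2(2m_a+\varepsilon)}\ge\frac\varepsilon6 .$$
Suppose that the process is not stopped at time $T$. In any two consecutive blocks, either all coin steps of the first are active, or the second opens with a replacement. Hence, at time $T$, $\Psi\ge(B/2)(r\varepsilon/6)=r$. This contradicts
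$$\Psi<2\Phi(1/8)\le r/4+(\log q)/2<r.\qquad\square$$

For $0\le j\le T$, let $\mu_j$ be the distribution after $j$ steps. Let $\pi_j$ consist of all the coins tossed so far and the two *current* atoms, with $\pi_0$ trivial.

We add a closing step, which keeps only the heavier atom $w'$ of $\mu_T$ (the first in case of a tie). Set
$$\pi_{T+1}=w',\qquad\mu_{T+1}=\mathbb E[\mu_T\mid w']=\lambda\delta_{w'}+(1-\lambda)U.$$
Here $w'$ is uniform, and $\lambda$ is the expected final value of $m_1\vee m_2$. By Lemma 3, $\lambda\ge1/8$.

To the step from $j$ to $j+1$ we attach a distribution $\nu_j$:

- for a coin step, $\nu_j=\mu_{j+1}$;
- for an opening step, $\nu_j=\mu_j+2\varepsilon\sum_\xi(\delta_\xi-U)$, where the sum is over the fresh words;
- for the closing step, $\nu_T=\mu_T$.

The second one is nonnegative because $\mu_j\ge U/2$. We claim that, for $0\le j\le T$,
$$\mathbb E[\nu_j\mid\pi_j]=\mu_j,\qquad\mathbb E[\nu_j\mid\pi_{j+1}]=\mu_{j+1},\qquad h^2(\nu_j,\mu_j)\le4\varepsilon.\tag{3.2}$$

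For the closing step this holds by definition. For an opening step, the fresh words are uniform given $\pi_j$, the discarded words are uniform given $\pi_{j+1}$, and $v(\nu_j,\mu_j)\le4\varepsilon$.

For a coin step, the first identity holds because the coin is fair, and the second because $\pi_{j+1}$ determines $\mu_{j+1}$. If the step is active, each of the three mixture weights is at least $m_a$ and changes by at most $\sqrt{\varepsilon m_a}$. Mixing does not increase the Hellinger distance, and $(\sqrt{x'}-\sqrt x)^2\le(x'-x)^2/x$. Thus $h^2(\nu_j,\mu_j)\le3\varepsilon/2$, which completes the proof of (3.2).

### 3.3 Spreading the mass

Let $w$ be a uniform word, independent of the first process. We define sets
$$\{w\}=E_0\subset E_1\subset\dots\subset E_T\subset E_{T+1}=\mathcal Y.$$

At a given time, $\pi_j$ takes at most $2^{rB}q^{8B}=q^{9B}$ values. We can therefore encode its value just after the opening of block $b$, injectively, by a polynomial $f_b$ over $\mathbb F$ of degree at most $9B$ with zero constant term.

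Suppose that time $j$ follows the opening of block $b$ and $i$ of its coin steps, where $0\le i\le r$. Then $E_j$ is the set of words such that:

- the letters $1,\dots,b-1$ are arbitrary, and the letters $b+1,\dots,B$ are those of $w$;
- in letter $b$, the quantity $\beta-f_b(\alpha)$ has the same value as for $w$;
- in letter $b$, the bits of $\zeta$ are those of $w$, except that one bit is free in each of the first $i$ pairs. The $l$-th coin of the block decides which bit of the $l$-th pair is free.

Thus $E_j$ is the cell containing $w$ in a partition of $\mathcal Y$ determined by $(j,\pi_j)$. Along each run of the first process, these partitions become coarser. Consequently,
$$\mathbb E[U_{E_j}\mid\pi_0,\dots,\pi_{T+1},E_{j+1}]=U_{E_{j+1}}.\tag{3.3}$$

Also $|E_j|=q^{4b-3}2^i$. The cardinalities at different times are therefore different powers of two, and
$$|E_j|\ge q,\qquad U(E_j)\le q^{-2}\qquad\text{for }1\le j\le T.\tag{3.4}$$

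### 3.4 The model and its separation

The sample space is $\mathcal X=\mathcal Y\times\{0,1\}$. Let $\sigma$ be a fair bit, independent of everything else, and set
$$\rho_j=\lambda U_{E_j}+(1-\lambda)U,$$
$$t_j=\tfrac12\,\rho_j\otimes\delta_\sigma+\tfrac12\,\mu_j\otimes\delta_{1-\sigma},\qquad y_j=\tfrac12\,\rho_j\otimes\delta_\sigma+\tfrac12\,\nu_j\otimes\delta_{1-\sigma}.$$

Our model $S$ is the set of possible values of $t_0,\dots,t_T$. Its elements are positive, and $t_j$ is determined by its *label* $(\sigma,j,\pi_j,E_j)$. Hence
$$|S|\le2(T+1)q^{13B}\le q^{14B},\qquad\log|S|\le r2^r.\tag{3.5}$$

The distribution $t_{T+1}$ is obtained from $t_0$ by replacing $(\sigma,w)$ with $(1-\sigma,w')$. It therefore belongs to $S$ and has the law of $t_0$.

Since $(\sigma,w)$ is independent of the first process, (3.2) and (3.3) give
$$\mathbb E[y_j\mid\sigma,\pi_j,E_j]=t_j,\qquad\mathbb E[y_j\mid\sigma,\pi_{j+1},E_{j+1}]=t_{j+1},\qquad h^2(y_j,t_j)\le2\varepsilon.\tag{3.6}$$
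In particular, (2.4) holds.

**Lemma 4** *If $t,t'\in S$ have different labels, then $v(t,t')\ge1/32$, and hence $h(t,t')\ge1/50$.*

*Proof:* Let the labels be $(\sigma,j,\pi,E)$ and $(\sigma',j',\pi',E')$. We show that $v(t,t')\ge\lambda/4$.

*Case 1: $\sigma=\sigma'$.* Then
$$v(t,t')\ge\frac\lambda2\,v(U_E,U_{E'})=\frac\lambda2\left(1-\frac{|E\cap E'|}{|E|\vee|E'|}\right),$$
so it suffices to bound the last ratio by $1/2$. If $j\ne j'$, the cardinalities differ by a factor of at least two. If $j=j'$ and $\pi=\pi'$, the sets are distinct cells of one partition.

If $j=j'$ and $\pi\ne\pi'$, either the polynomials differ or some coin of the current block differs. In the first situation, the words of $E\cap E'$ have $f_b(\alpha)-f'_b(\alpha)$ equal to a given constant. This allows at most $9B\le q/2$ values of $\alpha$, whereas $\alpha$ is uniform under $U_E$. In the second situation, some bit is free in $E$ and fixed in $E'$.

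*Case 2: $\sigma\ne\sigma'$.* Then $v(t,t')\ge v(\rho,\mu')/2$, and by symmetry we may assume $j\ge j'$. If $j=0$, then $\mu'=U$ and $v(\rho,\mu')\ge\lambda/2$. Otherwise, let $A$ be the set $E$ with the atoms recorded in $\pi'$ removed. By (3.4),
$$\rho(A)-\mu'(A)\ge\lambda(1-2/q)-q^{-2}\ge\lambda/2.\qquad\square$$

### 3.5 Proofs of Theorem 1 and Corollary 1

Take the largest $r$ with $r2^r\le\log N$. Then $|S|\le N$ by (3.5), and
$$\varepsilon=384\cdot2^{-r}\le C\log\log N/\log N.$$

Let $\hat s$ be a minimum contrast estimator on $S$. Add to each $\gamma_t$ a small positive multiple of the rank of $t$ in the tie-breaking order. Since $\mathcal X^n$ is finite, this can be done so that $\hat s$ is unchanged and no two scores are ever equal.

Apply Lemma 1 with (3.6), noting that $t_j\ne t_{j+1}$ by Lemma 4. We get $t\ne u$ in $S$ and a distribution $y$ with $h^2(y,t)\le2\varepsilon$ and $y(\gamma_u-\gamma_t)\le0$. Lemma 2 then provides $s$ with
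$$h^2(s,t)\le4\varepsilon+32/n,\qquad\mathbb P_s[\gamma_n(u)<\gamma_n(t)]\ge1/2.$$
This proves Theorem 1.

For the corollary, take $N=\lfloor e^{n/20000}\rfloor$. The distribution $s$ above satisfies $h^2(s,t)\le C(\log n)/n$, so $h(s,t)\le1/200$ for large $n$. The risk of $\hat s$ is then at least $\frac12(1/50-1/200)^2>10^{-4}$, which is ii).

Proposition 5 of [B] provides, for each pair $t\ne u$, a test that rejects $t$ with probability at most $\exp[-nh^2(t,u)/4]$ when $h(s,t)\le h(t,u)/4$, and symmetrically for $u$. If $h(s,t)\le1/200$, then $t$ wins all its tests except with probability at most $Ne^{-n/10000}\le e^{-n/20000}$. A point that wins all its tests is the unique $T_0$-estimator of Definition 2 in [B]. Since $h\le1$, i) follows. □

## 4 The multinomial case

### 4.1 The performance of the power contrast

We prove Theorem 3 ii). Let $H^2=2h^2(t,u)$ and $f=(t^\alpha-u^\alpha)/\alpha$. The function $\gamma_u-\gamma_t$ differs from $f$ by a constant, and
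$$D:=t(\gamma_u-\gamma_t)=\sum_xD_x,\qquad D_x=\int_{u(x)}^{t(x)}(t(x)-w)\,w^{\alpha-1}\,dw.$$

Fix $x$, drop it from the notation, and set $d=|\sqrt t-\sqrt u|$. We need three estimates.

First, $2\alpha\le1$, so the map $z\mapsto z^{2\alpha}$ is subadditive. Hence $|f|\le d^{2\alpha}/\alpha\le H^{2\alpha}/\alpha$.

Second, substitute $w=z^2$ and use $|t-z^2|\ge z|\sqrt t-z|$. This shows that $D_x$ is at least twice the integral of $|\sqrt t-z|z^{2\alpha}$ over the interval between $\sqrt t$ and $\sqrt u$. Bounding $z$ from below by its distance to the lower endpoint gives $D_x\ge d^{2+2\alpha}/3$. By Jensen's inequality,
$$D\ge k^{-\alpha}H^{2+2\alpha}/3.$$

Third, substitute $z=|t^\alpha-w^\alpha|/\alpha$. For $t,w\in(0,1]$ we have $z\le|\log(t/w)|$, so $|t-w|\ge t(1-e^{-z})$. Hence
$$D_x\ge t\int_0^{|f|}(1-e^{-z})\,dz\ge\frac{tf^2}{2+|f|}.$$

Set $V=2+H^{2\alpha}/\alpha$. We have obtained $|f|\le V$ and $t(f^2)\le VD$. Our choice of $\alpha$ gives $k^\alpha\le e^{1/4}$ and $H^{-2\alpha}\le\sqrt{\log(1/\eta)}\le Q$. Therefore
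$$\frac DV\ge\frac{H^2}{3k^\alpha(2H^{-2\alpha}+1/\alpha)}\ge\frac{H^2}{25Q}=\frac{12H^2}{\kappa^2}.\tag{4.1}$$

Let $g=\sqrt s-\sqrt t$. Under (2.1), $\sum_xg^2\le H^2/\kappa^2\le D/(12V)$. Since $s-t=2g\sqrt t+g^2$, the Cauchy–Schwarz inequality yields
$$s(\gamma_u-\gamma_t)\ge D\left(1-\frac2{\sqrt{12}}-\frac1{12}\right)\ge\frac D3>0.$$
Moreover, $s\le2t+2g^2$ implies $s(f^2)\le3VD$. Bernstein's inequality bounds the error probability by $\exp[-nD/(60V)]$, and (4.1) concludes the proof. □

### 4.2 The obstruction on three points

We now prove Theorem 3 i). Proposition 1, together with $\kappa\ge1$, gives $\kappa^2\ge c\log k$. For the second term of (2.2) we only use distributions on three points.

The argument compares two directions. Near the boundary of the simplex, robustness forces the slope of the contrast in the normal direction to grow geometrically across scales. A comparison with the direction parallel to the boundary shows that the total growth is at most polynomial in $\kappa$.

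**Notation.** Identify the distribution $(a,p,1-a-p)$ with the point $(a,p)$. All the points used below lie in $[1/5,3/5]\times[0,1/5]$, where
$$\varrho/3\le h\le2\varrho\qquad\text{for}\qquad\varrho\big((a,p),(a',p')\big)=|a-a'|\vee|\sqrt p-\sqrt{p'}|.$$
Choose $\epsilon=2^{-m}$ with $1/(12\kappa)<\epsilon\le1/(6\kappa)$, and set
$$R=\epsilon/16,\qquad M=4\epsilon^{-2},\qquad K=2+(13+6m)M,$$
$$p_{-1}=0,\qquad p_i=2^{i-K}\epsilon^2R^2/4\quad(0\le i\le K),\qquad\tau=\epsilon\sqrt{p_0}/8.$$
Both $R$ and $\tau$ are powers of two. The *grid* consists of the points $(a,p_i)$ with $a\in\tau\mathbb Z\cap[1/4,1/2]$ and $-1\le i\le K$. Distinct grid points are at $\varrho$-distance at least $\tau$.

We shall prove that $\tau<3\eta$. Since $\log(3/\tau)\le C\kappa^2\log(2\kappa)$, this gives $\kappa^2\ge c\log(1/\eta)/\log\log(1/\eta)$, as required.

Assume instead that $\tau\ge3\eta$. For distinct grid points $t,u$, the affine functions $\ell_t(s)=-s(\gamma_t)$ then satisfy
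$$\ell_t(s)>\ell_u(s)\qquad\text{if }\varrho(s,t)\le\epsilon\,\varrho(t,u).\tag{4.2}$$
In particular,
$$J(t,u):=\langle\nabla\ell_t-\nabla\ell_u,\,t-u\rangle=(\ell_t-\ell_u)(t)+(\ell_u-\ell_t)(u)>0.$$

**Lemma 5** *Let $t$, $t'=t+z$ and $t_\pm=t\pm e$ be distinct grid points, with $z$ and $e$ along different coordinate axes. If $\varrho(t,t+2z)\le\epsilon\min_\pm\varrho(t,t_\pm)$, then $J(t,t')\le J(t_+,t_-)/4$.*

*Proof:* Subtracting $\ell_t$ from all the functions, we may assume that $\ell_t=0$. We have $\varrho(t_\pm,t_\pm+2z)=\varrho(t,t+2z)$ and $\varrho(t_\pm,t')\ge\varrho(t_\pm,t)$. Thus (4.2) gives
$$\ell_{t'}(t')>0,\qquad\ell_{t'}(t_\pm+2z)<\ell_{t_\pm}(t_\pm+2z),\qquad\ell_{t_\pm}(t+2z)<0.$$
Using these inequalities in turn,
$$\begin{aligned}
J(t,t')&=\ell_{t'}(t+2z)-\ell_{t'}(t')\le\frac12\sum_\pm\ell_{t'}(t_\pm+2z)\\
&\le\frac12\sum_\pm\ell_{t_\pm}(t_\pm+2z)\le\frac12\langle\nabla\ell_{t_+}-\nabla\ell_{t_-},e\rangle=\frac14J(t_+,t_-).\qquad\square
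\end{aligned}$$

**Step 1: choosing a vertical line.** On the line $p=p_0$, denote points by their first coordinate. Let $A(a)$ be the horizontal slope of $\ell_a$. It increases along the grid because $J>0$. Put $\Lambda=A(1/2)-A(1/4)$, $b=1/2-R$ and $s=1/2-2R$.

By (4.2), $\ell_b(b)>\ell_{1/2}(b)$, $\ell_{1/2}(s)>\ell_{3/8}(s)$ and $\ell_b(3/8)<\ell_{3/8}(3/8)$. Therefore
$$R\,[A(1/2)-A(b)]\le(\ell_b-\ell_{1/2})(s)\le(\ell_b-\ell_{3/8})(s)\le\tfrac18[A(b)-A(3/8)].$$
The symmetric inequality holds at the left end, so
$$\Lambda\le(1+2/\epsilon)\,[A(1/2-R)-A(1/4+R)].$$
Since $[1/4+R,1/2-R]$ has length less than $1/4$, it contains consecutive grid values $a,a+\tau$ with
$$A(a+\tau)-A(a)\ge\epsilon\tau\Lambda.\tag{4.3}$$

Fix this $a$. Let $\phi_i$ be the vertical slope of $\ell_{(a,p_i)}-\ell_{(a,0)}$. Since $J>0$, we have $0=\phi_{-1}<\phi_0<\dots<\phi_K$.

**Step 2: the total growth is polynomial.** Apply Lemma 5 at $t=(a,p_0)$ with $z=(\tau,0)$ and $e=(0,p_0)$. This is allowed because $2\tau\le\epsilon(\sqrt2-1)\sqrt{p_0}$. Together with (4.3), it gives $\epsilon\tau^2\Lambda\le p_0\phi_1/2$, that is,
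$$\phi_1\ge\epsilon^3\Lambda/32.$$

Apply the lemma again at the same point, with $z=(0,p_K-p_0)$ and $e=(R,0)$. This is allowed because $\sqrt{2p_K}\le\epsilon R$. We get $(p_K-p_0)(\phi_K-\phi_0)\le R\Lambda/2$, and hence $\phi_K-\phi_0\le64\epsilon^{-3}\Lambda$. Combining the two bounds,
$$\phi_K\le2^{12+6m}\phi_1.\tag{4.4}$$

**Step 3: the growth is geometric.** Write $\ell_i(p)=\ell_{(a,p_i)}(a,p)$. By (4.2), $\ell_{-1}(\epsilon^2p_i)>\ell_i(\epsilon^2p_i)$ and $\ell_l(p_l)>\ell_{l-1}(p_l)$ for $0\le i,l\le K$. It follows that
$$\epsilon^2p_i\phi_i<\ell_{-1}(0)-\ell_i(0)=\sum_{l=0}^i[\ell_{l-1}(0)-\ell_l(0)]\le\sum_{l=0}^ip_l(\phi_l-\phi_{l-1}).$$
Divide by $p_i$ and sum over $i_0<i\le i_0+M$, where $0\le i_0\le K-M$. Each increment $\phi_l-\phi_{l-1}$ receives a total coefficient of at most $2$, so
$$M\epsilon^2\phi_{i_0}\le2\phi_{i_0+M}.$$
Since $M\epsilon^2=4$, this means $\phi_{i_0+M}\ge2\phi_{i_0}$. Iterating from $i_0=1$ gives $\phi_K\ge2^{13+6m}\phi_1$, which contradicts (4.4). □

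## 5 Appendix

### 5.1 Proof of Lemma 2

Let $\delta=2/\sqrt n<1$. Remove from $y$ a mass $\delta^2$ at the largest values of $f$, and put it at a minimizer of $f$. The resulting distribution $s_1$ satisfies $h(s_1,y)\le\delta$. If $b$ is the oscillation of $f$ on the support of $s_1$, then $s_1(f)\le-\delta^2b$.

If $b=0$, then $f=\min f\le0$ on this support, and $s=s_1$ works. Otherwise, let $\sigma^2$ be the variance of $f$ under $s_1$.

If $\sigma\le\delta b$, take $s=s_1$. By Chebyshev's inequality,
$$\mathbb P_s\Big[\sum_if(X_i)>0\Big]\le\frac{\sigma^2}{n\delta^4b^2}\le\frac14.$$

If $\sigma>\delta b$, let $s$ have density $1-\delta(f-s_1(f))/\sigma$ with respect to $s_1$. This density lies in $(0,2)$. We have $h^2(s,s_1)\le\delta^2/2$, $s(f)\le-\delta\sigma$ and $\operatorname{Var}_s(f)\le2\sigma^2$. Chebyshev's inequality now gives the bound $2/(n\delta^2)=1/2$.

In all cases $h(s,y)\le2\delta$. □

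### 5.2 Proof of Theorem 2

Let $W=\sum_{u\in S}u$, and fix densities $g_u=du/dW$ with values in $[0,1]$. We use the contrast
$$\gamma_u=-\log(g_u+\beta/N),\qquad\beta=\delta^4/16.$$
Assume that $\epsilon=h(s,t)\le\delta/16$. Let $g$ be the density of the absolutely continuous part of $s$ with respect to $W$, set equal to $+\infty$ on a $W$-null set carrying the singular part. Then
$$s(g>2g_t)\le2(1-2^{-1/2})^{-2}\epsilon^2\le24\epsilon^2.$$

Put $Y_u=-\gamma_u-\log(g\wedge2)$. The estimator maximizes $\sum_iY_u(X_i)$, and $Y_u\le0$ on $\{g>2\}$. For $u\ne t$,
$$s(e^{Y_u/2})\le1-h^2(s,u)+\sqrt\beta+24\epsilon^2\le1-\delta^2/2.$$
Hence $\sum_iY_u(X_i)<-n\delta^2/2$ for all $u\ne t$, except with probability at most $Ne^{-n\delta^2/4}$.

On the other hand, $-Y_t\le\log(2N/\beta)$ and $-Y_t\le\log(g/g_t)$, $s$-almost surely. Also $g\log(g/g_t)\le2(g-g_t)$ when $g_t<g\le2g_t$. Thus
$$s\big((-Y_t)_+\big)\le2v(s,t)+24\epsilon^2\log(2N/\beta)\le3\epsilon+24\epsilon^2\log(2N/\beta).$$
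Applying Markov's inequality to the event $\sum_iY_t(X_i)\le-n\delta^2/2$, we conclude that
$$\mathbb P_s[\hat s\ne t]\le Ne^{-n\delta^2/4}+\delta^{-2}\left[6\epsilon+48\epsilon^2\log(32N/\delta^4)\right].$$
Under the assumptions of the theorem, each of the two terms is at most $1/8$ when $c(\delta)$ is small enough. □
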